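# On the Value of a Longer Candidate Set in Two-Stage Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-stage recommender, the first stage retrieves $h$ of $k$ items. The second stage, which also sees the user's private features, displays one of them. We ask how $h$ affects the cost of learning what to retrieve when the private features change from user to user. Suppose they add an i.i.d. term with log-concave density $f$ and distribution function $F$ to each utility. For long horizons $n$, we prove that the minimax regret against the best candidate set is $\Theta(s_h\sqrt{nk})$ with universal constants, where $s_h=1/\big(hf(F^{-1}(1-1/h))\big)$ is the extreme-value scale of the hidden term. Thus a longer candidate set divides the regret by $h^{1/d}$ for $d$ uniform hidden coordinates, by $\sqrt{\log h}$ for Gaussian ones, and not at all under exponential tails. Our algorithm does not know $f$ and observes only which item was displayed. The lower bound holds even if $f$ is known and the noisy rewards are observed.

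**KEYWORDS:** Two-Stage Systems, Minimax Regret, Random Utility, Extreme Values

## 1 INTRODUCTION

Large recommender systems separate retrieval from ranking. Liu et al. [15] model this design as a two-stage stochastic bandit, motivated by systems in which retrieval runs on the cloud and ranking runs on a device holding private features. Their analysis concerns keeping one fixed best arm in the candidate set, and they state a first-stage lower bound of order $\sqrt{nk/h}$.

When the private features vary across users, however, the best arm varies too, and every slot of the candidate set has value. We therefore ask: *does a longer candidate set make retrieval easier to learn, and which property of the hidden features decides by how much?* Two effects compete. A longer set tests more arms per round, but each is displayed less often and there are more slots to fill correctly.

We show that the answer is one number $s_h$, the scale on which the largest of $h$ hidden terms fluctuates. Intuitively, improving a borderline arm by $\Delta$ raises the value of the set by about $\Delta/h$. It raises the arm's display probability by a relative amount $\Delta/s_h$. When $s_h$ is small, the second stage magnifies the differences that the first stage must detect.

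The first challenge is that an arm's display probability depends on its competitors in an unknown, nonlinear way. Statistics from different candidate sets are not comparable, and strong arms may prevent the others from ever being displayed. We handle this with a screening procedure whose regret is small however long it runs. If it stops, the remaining problem is linear up to constants.

The second challenge is that the leading term must contain no logarithm, since for Gaussian features the whole effect is $\sqrt{\log h}$. We replace confidence bounds by an exchange procedure that challenges the weakest $1,2,4,\dots$ candidates. Each sweep removes a constant fraction of the remaining suboptimality, up to noise.

Our contributions are as follows.

- We give a first stage that sees only the displayed arm and has regret $O(s_h\sqrt{nk}+k\log^2 n)$, simultaneously for all log-concave $f$ (Theorem 2). The closest bounds for choosing a set by its expected maximum are $\tilde O(\sqrt{nk})$, require all $h$ utilities to be observed, and do not decrease with $h$ [12].
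- We prove a lower bound of $\Omega(\min\{s_h,1\}\sqrt{nk})$ for each such $f$ separately (Theorem 3).
- We evaluate the rate for standard feature distributions. The order $\sqrt{nk/h}$ is correct for two uniform hidden coordinates. With one it is too large, and with three it is too small.

## 2 PRELIMINARIES

### 2.1 System Modeling

In round $t$, arm $i\in[k]$ has a fixed feature vector $a^c_i$ and a hidden feature vector $a^e_{t,i}$ that depends on the current user. Its utility is
$$V_{t,i}=\langle\theta_c,a^c_i\rangle+\langle\theta_e,a^e_{t,i}\rangle=\mu_i+\xi_{t,i}.$$
We call $\mu_i$ the *level* of the arm and $\xi_{t,i}$ the user's *taste* for it.

**Assumption 1.** *The levels lie in $[0,1]$. The tastes are i.i.d. over arms and rounds, with a log-concave density $f$.*

The taste density is log-concave whenever $\theta_e\ne0$ and the hidden features are Gaussian or uniform on a convex body.

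The first stage sees no features, as in the stochastic retrieval setting of [15]. It offers a set $S_t$ of $h$ arms. The second stage displays the *winner* $J_t=\arg\max_{i\in S_t}V_{t,i}$. The reward is $X_t=V_{t,J_t}+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,1)$. We take the second stage to know its own user's utilities, which isolates the cost of retrieval.

### 2.2 Problem Formulation

The value of a set is $G(S)=\mathbb E\max_{i\in S}V_{t,i}$. Label the arms so that $\mu_1\ge\dots\ge\mu_k$. No first stage without the hidden features can do better than always offering $[h]$, so we define
$$R(n)=nG([h])-\mathbb E\sum_{t=1}^n G(S_t).$$
Each round contributes between $0$ and $1$. Throughout, $2\le h\le k\le n$. Outside Section 5, asymptotic notation hides only universal constants.

Write $\bar F=1-F$, define $b$ by $\bar F(b)=1/h$, and set
$$s=s_h=\frac{1}{hf(b)},\qquad \delta=\frac{s}{16}.$$
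Thus $s_h$ is the reciprocal hazard rate at the upper $1/h$ quantile. Our algorithms use neither $s$ nor $\delta$.

## 3 TWO-STAGE BANDITS WITH HIDDEN FEATURES

Our first stage runs Algorithm 1 and, if it returns, passes its output to Algorithm 2. Play stops after round $n$.

### 3.1 Retrieval by Screening

A counterexample shows why we count wins instead of averaging rewards. With Gumbel tastes, arm $i\in S$ wins with utility $v$ with density $e^{\mu_i-v}\exp(-e^{-v}\sum_{j\in S}e^{\mu_j})$. This factorizes in $i$ and $v$, a classical property of the logit model [14]. Arms offered together therefore have the same mean reward when displayed, whatever their levels.

Algorithm 1 keeps a set $C$ of accepted arms and a set $A$ of undecided arms. It treats the arms of $A$ symmetrically, so that their win counts are comparable. Let $\beta=2\sqrt{\log(2n)}$ and $K_0=20000$. We have not optimized constants.

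> **Algorithm 1: Screening**
>
> Start with $C=\emptyset$, $A=[k]$, $\ell=1$, and repeat the following phase.
> 1. Let $m=h-|C|$. For $\ell$ rounds, offer $C$ together with a fresh uniform $m$-subset of $A$. Let $W_i$ count the wins of arm $i$ in these rounds.
> 2. Let $\tau$ be the $m$-th largest of the numbers $\sqrt{W_i}$, $i\in A$.
> 3. Let $C'=C\cup\{i\in A:\sqrt{W_i}>\tau+2\beta\}$ and $A'=\{i\in A:|\sqrt{W_i}-\tau|\le2\beta\}$. Discard the other arms.
> 4. If $\tau\le K_0\beta$, double $\ell$. Otherwise, if $|A'|<\frac34|A|$, reset $\ell$ to $1$. Otherwise, return $(C',A')$.
> 5. Set $(C,A)\leftarrow(C',A')$.

Line 3 accepts fewer than $m$ arms and discards none of the $m$ leaders. Hence $1\le m\le|A|$ in every phase.

### 3.2 Retrieval by Exchange

A natural next step is to give each slot its own pool of arms and its own bandit algorithm. Fixed pools fail: after a random partition into $h$ pools, on average at least a quarter of the pools contain none of the best $h$ arms.

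Algorithm 2 therefore redraws the pools repeatedly and attaches them to the weakest candidates. It does not know how many candidates need replacing, so it tries every power of two.

> **Algorithm 2: Exchange**
>
> Given $(C,A)$, let $m=h-|C|$ and let $U$ be any $m$-subset of $A$. For each sweep $j=0,1,\dots$ and each $M=1,2,4,\dots,2^{\lfloor\log_2m\rfloor}$, perform the following step with $T=\lceil1.1^j\sqrt{M/m}\rceil$.
> 1. Offer $C\cup U$ for $hT$ rounds. Let $O$ be the $M$ arms of $U$ with the fewest wins.
> 2. Form $M$ pools, each containing one arm of $O$. Send each arm of $A\setminus U$ to an independent uniform pool. Start a new copy of Tsallis-INF on each pool.
> 3. Play $T$ blocks of $h$ rounds. In each block, every copy picks one arm, and the picks are offered with $C\cup(U\setminus O)$. A copy gets reward $1$ if its pick wins at least once in the block, and $0$ otherwise.
> 4. Choose one block uniformly. Replace the arms of $O$ in $U$ by that block's picks.

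We need one fact about Tsallis-INF [23, Theorem 1]. On $N$ arms with $[0,1]$ rewards chosen by an adaptive adversary, its expected regret over $T$ rounds against any fixed arm is at most $4\sqrt{NT}+1\le5\sqrt{NT}$.

## 4 REGRET ANALYSIS

This section states the results. Their proofs are in Appendix A.

### 4.1 Upper Bound of Algorithm 1

We identify a set of arms with its list of levels, and write $B+z$ for the list $B$ with $z$ appended. Let $Z_B$ be the largest utility in $B$, with $Z_\emptyset=-\infty$. Define
$$\varphi_B(z)=\mathbb E\,\bar F(Z_B-z),\qquad \kappa_B(z)=\mathbb E\min\{\bar F(Z_B-z),1/h\}.$$
Here $\varphi_B(z)$ is the probability that an arm of level $z$ beats the *background* $B$. Both functions are nondecreasing in $z$ and nonincreasing in the entries of $B$. With $\varphi_B'(u)=\mathbb Ef(Z_B-u)$, Tonelli's theorem gives
$$G(B+z')-G(B+z)=\int_z^{z'}\varphi_B,\qquad \varphi_B(z')-\varphi_B(z)=\int_z^{z'}\varphi'_B. \tag{1}$$

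The first lemma quantifies the magnification. Against many comparable or stronger rivals, $\log\varphi_B$ grows at rate $\Omega(1/s)$.

**Lemma 1 (Sensitivity).** *Let $B$ have $h-1$ entries, at least $r\ge1$ of which are at least $z-\delta$. Then*
$$s\,\varphi_B'(z)\ge\frac{\kappa_B(z)}8,\qquad \varphi_B(z)\le\frac{3h}{r+1}\,\kappa_B(z).$$

In a phase of Algorithm 1, let $q_i$ be the probability that $i\in A$ wins a round given that it is offered. Conditionally on the past, $W_i$ is binomial with mean $\lambda_i=\ell mq_i/|A|$.

**Definition 1.** *The good event $E$ is that $|\sqrt{W_i}-\sqrt{\lambda_i}|\le\beta$ for all $i\in A$ in all completed phases.*

**Definition 2.** *A pair $(C,A)$ is narrow if $C\subseteq[h]\subseteq C\cup A$ and, for some $y$, all levels in $A$ lie in $[y,y+\delta]$ and all levels in $C$ are at least $y$.*

**Theorem 1 (Regret Upper Bound of Algorithm 1).** *We have $\mathbb P(E^c)\le1/n$. On $E$, the rounds of Algorithm 1 have total regret $O(k\log^2n)$, and any pair it returns is narrow.*

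Algorithm 1 may never return, for example when the undecided arms almost never win. In that case, choosing badly among them also costs almost nothing.

### 4.2 Upper Bound of Algorithm 2

On a narrow pair, one additive score bounds the regret from above and the signal from below.

**Lemma 2 (Linearization).** *Let all levels in $C$ be at least $y$. Let $B$ consist of $C$ and $h-1-|C|$ levels in $[y,y+\delta]$. Put $w(z)=\frac hs\int_y^z\kappa_C$. For $y\le z\le z'\le y+\delta$,*

*(a) $\kappa_C(z)/5\le\varphi_B(z)\le1.2/h$;*

*(b) $G(B+z')-G(B+z)\le\frac{3s}h\,(w(z')-w(z))$;*

*(c) $\varphi_B(z')-\varphi_B(z)\ge\frac1{40h}\,(w(z')-w(z))$.*

For $i\in A$, write $w_i=w(\mu_i)\in[0,1/16]$. Define the potential
$$\rho(U)=\sum_{i\in[h]\setminus C}w_i-\sum_{i\in U}w_i .$$
Applying (b) to one exchange at a time gives
$$G([h])-G(C\cup U)\le\frac{3s}{h}\,\rho(U). \tag{2}$$

**Lemma 3 (Contraction).** *Run Algorithm 2 on a narrow pair. Let $\rho_j$ be the expected potential at the start of sweep $j$, and let $\eta_j=7000\sqrt{hk/1.1^j}$. Then*
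$$\rho_{j+1}\le\tfrac56\rho_j+\eta_j .$$
*After every step of sweep $j$, the expected potential is at most $\rho_j+\eta_j$.*

Since $\frac56\cdot1.1<1$, the initial error shrinks faster than the sweeps lengthen. This yields the main upper bound.

**Theorem 2 (Regret Upper Bound).** *Under Assumption 1, Algorithm 1 followed by Algorithm 2 satisfies*
$$R(n)=O\big(s_h\sqrt{nk}+k\log^2n\big).$$

### 4.3 Lower Bound

Shifting a bounded taste distribution changes its support, so we use the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ instead of relative entropy. Let $\bar s=\min\{s,1\}$.

**Lemma 4 (Information per Round).** *Let $h\ge3$ and $0<\Delta\le\delta$. Offer $h-1$ arms with levels in $[0,\Delta]$ and one more arm of level $z$. Let $P_z$ be the joint law of the winner and the reward. For a universal constant $K_1$,*
$$H^2(P_0,P_\Delta)\le\frac{K_1\Delta^2}{h\bar s^2}.$$

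**Theorem 3 (Minimax Lower Bound).** *Let $3\le h\le k/4$ and fix any log-concave $f$. For every first stage, even one that knows $f$ and observes $(J_t,X_t)$, there is $\mu\in[0,1]^k$ with*
$$R(n)=\Omega\big(\min\{s_h,1\}\sqrt{nk}\big).$$

**Corollary 1.** *If $3\le h\le k/4$, $s_h\le1$ and $n\ge ks_h^{-2}\log^4n$, then the minimax regret is $\Theta(s_h\sqrt{nk})$.*

In this range, uploading the rewards and revealing the taste distribution improve the minimax regret by at most a constant factor.

## 5 EVALUATION

We evaluate the rate analytically and report no experiments. If the support of $f$ ends at $y^*$ and $f(y^*-u)\sim c\alpha u^{\alpha-1}$, then $\bar F(y^*-u)\sim cu^\alpha$. Hence
$$s_h=\bar F(b)/f(b)\sim(ch)^{-1/\alpha}/\alpha .$$
A sum of $d$ uniform variables has $\alpha=d$. A coordinate of a uniform point in the $d$-dimensional ball has $\alpha=(d+1)/2$. The Gaussian case follows from Mills' ratio. Constants in the table may depend on $d$.

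| Taste | $s_h$ | Minimax regret for large $n$ |
|---|---|---|
| One uniform coordinate on $[0,1]$ | $1/h$ | $\sqrt{nk}/h$ |
| Sum of two such coordinates | $1/\sqrt{2h}$ | $\sqrt{nk/h}$ |
| Sum of $d$ such coordinates | $\Theta(h^{-1/d})$ | $h^{-1/d}\sqrt{nk}$ |
| Coordinate of the $d$-dimensional ball | $\Theta(h^{-2/(d+1)})$ | $h^{-2/(d+1)}\sqrt{nk}$ |
| Standard Gaussian | $\Theta(1/\sqrt{\log h})$ | $\sqrt{nk/\log h}$ |
| Standard Laplace | $1$ | $\sqrt{nk}$ |

Hazard rates of log-concave laws are nondecreasing, so $s_h$ never increases with $h$. How fast it falls depends on how much is hidden. With $d$ uniform hidden coordinates and large $h$, halving $s_h$ takes a candidate set $2^d$ times as long.

## 6 RELATED WORK

### 6.1 Two-Stage Recommender Systems

Our question and notation come from Liu et al. [15]. Their benchmark is a single arm, so our theorems neither imply nor contradict theirs. Hron et al. [10, 11] study how uncoordinated stages fail and how item pools affect performance. Tong et al. [21] run LinUCB on a small candidate set at an additive cost independent of the horizon. They require fixed features and access to the scores.

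### 6.2 Bandits with Subset Choices

Choosing a set by its expected maximum is the Best-of-$K$ or $K$-max problem [20]. When every offered utility is observed, Hu and Ghuge [12] obtain $\tilde O(\sqrt{nk})$ regret for bounded independent arms. Feedback consisting of the winner and its exact utility is studied in [7, 22]. These works allow arms with differently shaped distributions. We assume a common unknown shape, and obtain the sharp dependence on $h$ from winners alone.

Some such assumption is needed. Guan [9] shows that winners alone force linear regret for general independent arms, even against a single arm. That paper also finds the rate $\sqrt{nk/h}$ for correlated rewards and a single-arm benchmark.

Regret under logit choice is studied in [1, 3, 18], and adversarial winner feedback in [5]. Lee and Oh [13] show that larger assortments reduce regret in contextual logit bandits with uniform revenues. For general i.i.d. tastes, Saha and Gopalan [19] identify one best item using a sensitivity constant that does not depend on the set size. Lemma 1 captures how sensitivity grows with that size. The scale $s_h$ also governs price markups among $h$ competing firms [8].

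We borrow three devices: accepting and rejecting arms [4], running one bandit per slot [17], and hiding a random subset in the lower bound [6].

## 7 CONCLUSION

When hidden features vary across users, the cost of learning the first stage is $\Theta(s_h\sqrt{nk})$ for long horizons. The identity of the displayed item is enough to attain it. We have not determined the optimal additive term at short horizons. A first stage that exploits visible features and a second stage that is still learning also remain open.

## A APPENDIX

### A.1 Related Proofs for Theorem 1

Since $f$ is log-concave, so are $F$ and $\bar F$ [2]. Inside the support, $f/\bar F$ is therefore nondecreasing and $f/F$ is nonincreasing. We take $f=0$ elsewhere. Comparing these ratios with their values at $b$ gives
$$sf(v)\ge\bar F(v)\ \ (v\ge b),\qquad sf(v)\ge F(v)/h\ \ (v\le b),\qquad sf(v)\le Q(v):=\bar F(v)+2/h. \tag{3}$$
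In particular $f\le2/s$. Since $Q'=-f\ge-Q/s$, we also have
$$Q(v-u)\le e^{u/s}Q(v)\qquad(u\ge0). \tag{4}$$
We will use the numerical bounds $3e^{1/16}-2<1.2$ and $(1-1.2/h)^{h-1}\ge e^{-1.5}>1/5$.

**Proof of Lemma 1.** Let $Y=Z_B-z$, so that
$$\kappa_B(z)=\mathbb E[\bar F(Y);Y>b]+\mathbb P(Y\le b)/h .$$
By (3), it suffices to show that, when $\mathbb P(Y\le b)>0$,
$$\mathbb E[F(Y)\mid Y\le b]\ge\frac18,\qquad \mathbb E[\bar F(Y)\mid Y\le b]\le\frac3{r+1}. \tag{5}$$

For $v\le b$, log-concavity makes $F(v+u)/F(b+u)$ nondecreasing in $u$. Hence
$$\mathbb P(Y\le v\mid Y\le b)=\prod_j\frac{F(v+z-B_j)}{F(b+z-B_j)}\le\Big(\frac{F(v+\delta)}{F(b+\delta)}\Big)^r .$$
Given $Y\le b$, the ratio $F(Y+\delta)/F(b+\delta)$ thus stochastically dominates the maximum of $r$ independent uniform variables on $[0,1]$. Therefore
$$\mathbb E[F(Y+\delta)\mid Y\le b]\ge\Big(1-\frac1h\Big)\frac r{r+1}\ge\frac14 .$$
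Since $f\le2/s$, we have $F(Y)\ge F(Y+\delta)-1/8$, which proves the first part of (5). By (4), the second conditional mean is at most
$$e^{1/16}\Big(\frac3h+\frac1{r+1}\Big)-\frac2h\le\frac3{r+1}. \qquad\square$$

**Proof of Theorem 1.** A binomial variable $W$ with mean $\lambda$ satisfies $\mathbb P(|\sqrt W-\sqrt\lambda|>\beta)\le2e^{-\beta^2}$ [16]. There are at most $n$ phases, so $\mathbb P(E^c)\le2nk(2n)^{-4}\le1/n$. Assume $E$ from now on. Expectations below refer to a single generic round of a given phase.

*Correctness.* Let $B^i$ be the random background of $i\in A$ given that $i$ is offered. Exchanging the labels $i$ and $j$ turns $B^i$ into a copy of $B^j$, by replacing arm $j$, if present, with arm $i$. Consequently
$$q_j\ge\mathbb E\varphi_{B^i}(\mu_j)\ge q_i\quad\text{if }\mu_j\ge\mu_i, \tag{6}$$
and both inequalities reverse if $\mu_j\le\mu_i$.

We claim that accepted arms have level above $\mu_h$ and discarded arms have level below $\mu_h$. If this holds before a phase, then arm $h$ lies in $A$ and has the $m$-th largest $\lambda_i$. So $|\tau-\sqrt{\lambda_h}|\le\beta$. A newly accepted arm then has $\lambda_i>\lambda_h$, and a newly discarded arm has $\lambda_i<\lambda_h$. By (6), the claim persists. In particular, $C'\subseteq[h]\subseteq C'\cup A'$ and arm $h$ lies in $A'$.

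Let $x\ge\mu_h\ge y$ be the largest and smallest levels in $A'$. We use the subscripts $x$ and $y$ for arms attaining them. Both $\sqrt{\lambda_x}$ and $\sqrt{\lambda_y}$ are within $3\beta$ of $\tau$.

*Regret.* Suppose a phase ends by doubling $\ell$. Let $C^+=C\cup\{i\in A:\mu_i>x\}$, so that $C^+\subseteq C'$, and let $t=h-|C^+|\in[1,m]$. The optimal set consists of $C^+$ and $t$ arms of level at most $x$. Every set offered in the next phase contains $C^+$.

Let $B^+$ be $C^+$ together with $t-1$ copies of $x$. A round of the next phase loses at most the value lost by lowering the $t$ appended copies of $x$ in $B^++x$ to zero. This lowering changes the maximum only if one of these copies was the winner, and then by at most $1$. The loss is therefore at most $t\varphi_{B^+}(x)$.

After reordering, $B^+$ dominates entrywise every background that the best arm of $A'$ could face in the phase just ended. Hence $\varphi_{B^+}(x)\le q_x$, and the next phase costs at most
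$$2\ell mq_x=2|A|\lambda_x\le2|A|(K_0+3)^2\beta^2 .$$

A phase of length one costs at most $1$. After $j$ resets we have $|A|\le(3/4)^jk$, and at most $1+\log_2n$ doublings occur before the next reset. Summing over phases gives $O(k\log^2n)$.

*Narrowness.* Consider a phase that returns. All levels in $C'$ exceed $y$, so it remains to show $x-y\le\delta$. Suppose instead that $x-y>\delta$.

Let a background $B$ have exactly $r$ entries that are at least $y$. If $r\ge1$, Lemma 1 applies throughout $[y,y+\delta]$ and gives
$$\varphi_B(x)-\varphi_B(y)\ge\frac{\kappa_B(y)}{128}\ge\frac{r+1}{384h}\,\varphi_B(y).$$
Rearranging yields the following inequality, which is trivial for $r=0$:
$$\varphi_B(x)-\varphi_B(y)\ge\frac r{385h}\,\varphi_B(x). \tag{7}$$

Let $I$ be the arms of $A$ with level in $[y,x]$, and call the arms of $A$ below $y$ *low*. Since $I\supseteq A'$, there are at most $|I|/3$ low arms. For an offered set $S$, let $L(S)$ count its low arms, and let $\pi(S)$ be the probability that its winner lies in $I$.

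Condition on which arms of $A$ above $x$ are offered. The other offered arms of $A$ form a uniform subset of $I$ and the low arms, so $L$ has conditional mean at most $h/4$. Replacing a low arm by an arm of $I$ cannot decrease $\pi$, so the conditional mean of $\pi$ given $L$ is nonincreasing in $L$. Chebyshev's association inequality now gives $\mathbb E[L\pi]\le\frac h4\mathbb E\pi$.

An offered arm of $I$ faces a background with $r=h-1-L$, and so $\mathbb E[r\pi]\ge\frac h4\mathbb E\pi$. Multiplying by $|A|/m$ turns this into
$$\sum_{i\in I}\mathbb E[r\,\varphi_{B^i}(\mu_i)]\ge\frac h4\sum_{i\in I}q_i\ge\frac h4|I|\,q_y .$$
By (6) and (7), each $i\in I$ satisfies $q_x-q_y\ge\mathbb E[r\,\varphi_{B^i}(\mu_i)]/(385h)$. Averaging over $I$ gives $q_x\ge(1+\frac1{1540})q_y$.

However, $\tau>K_0\beta$ implies $q_y>0$ and
$$\frac{q_x}{q_y}\le\Big(\frac{K_0+3}{K_0-3}\Big)^2<1+\frac1{1540},$$
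a contradiction. $\square$

### A.2 Related Proofs for Theorem 2

**Proof of Lemma 2.** By (4), $\bar F(b-\delta)\le1.2/h$. With probability at least $1/5$, independently of $Z_C$, all utilities in $B$ outside $C$ are therefore at most $z+b$. On this event the minima defining $\kappa_B(z)$ and $\kappa_C(z)$ coincide. Thus
$$\kappa_C/5\le\kappa_B\le\kappa_C\quad\text{on }[y,y+\delta].$$
Since $\varphi_B\ge\kappa_B$, the lower bound in (a) follows. Parts (b) and (c) follow from (1) and Lemma 1 with $r=h-1$.

Finally, let $\xi^*$ be the largest of the $h-1$ tastes in $B$. Then $Z_B-z\ge\xi^*-\delta$ and $\mathbb E\bar F(\xi^*)=1/h$. By (4), $\varphi_B(z)\le(3e^{1/16}-2)/h\le1.2/h$. $\square$

**Proof of Lemma 3.** For a threshold $v\ge0$, define the deficit
$$D(v)=\min\big\{\#\{i\in U:w_i\le v\},\ \#\{i\in A\setminus U:w_i>v\}\big\}.$$
It equals the number of arms above $v$ in $[h]\setminus C$ minus the number in $U$. Hence $\rho(U)=\int_0^\infty D(v)\,dv$. We first bound two errors made in one step.

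*Ranking error.* Let $O^*$ be the $M$ arms of lowest level in $U$, and put
$$e_1(v)=\#\{i\in O^*:w_i\le v\}-\#\{i\in O:w_i\le v\}\ge0 .$$
Then $\int e_1=\sum_Ow_i-\sum_{O^*}w_i$.

Let $p_i$ and $\hat p_i$ be the true and empirical win probabilities in Line 1. Match each $i\in O\setminus O^*$ to a distinct $i'\in O^*\setminus O$. Then $\hat p_i\le\hat p_{i'}$ and $\mu_i\ge\mu_{i'}$. The background of $i'$ dominates that of $i$, so Lemma 2(c) gives
$$w_i-w_{i'}\le40h(p_i-p_{i'})\le40h\big(|\hat p_i-p_i|+|\hat p_{i'}-p_{i'}|\big).$$
Since $\mathbb E\|\hat p-p\|_2^2\le1/(hT)$, Cauchy–Schwarz gives $\mathbb E\int e_1\le40\sqrt{2Mh/T}$.

*Pool error.* Let $e_2(v)$ count the pools that contain an arm with $w_i>v$ but whose retained pick has $w_i\le v$. Then $\int e_2$ is the sum, over pools, of the best score minus the retained score.

Fix the partition and one pool. In each block, the tastes and the other pools' picks determine the reward that each of its arms would receive. Given the past, these rewards are independent of the pool's own pick, so they form an adaptive adversary.

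Against background $B$, arm $i$ has mean reward $1-(1-\varphi_B(\mu_i))^h$. The function $1-(1-p)^h$ has slope at least $h/5$ on $[0,1.2/h]$. By Lemma 2(a) and (c), mean reward gaps are thus at least $1/200$ times the score gaps. The retained block is uniform, so the Tsallis-INF bound gives
$$\mathbb E\int e_2\le1000\sum_{\text{pools }P}\sqrt{|P|/T}\le1000\sqrt{Mk/T}.$$

In sweep $j$ we have $\sqrt{Mk/T}\le(M/m)^{1/4}\sqrt{hk/1.1^j}$ and $\sum_M(M/m)^{1/4}<6.3$. Therefore
$$\sum_{\text{steps}}\mathbb E\int(e_1+e_2)\le\eta_j. \tag{8}$$

*Progress.* Fix $v$. Let $g\ge0$ count the pools that contain an arm above $v$ and whose arm from $O$ is not above $v$. A step changes the deficit from $D$ to
$$D'=D-g+e_2. \tag{9}$$
Integrating over $v$ and using (8) proves the second claim of the lemma.

At least $D$ arms of $A\setminus U$ are above $v$, so each pool receives one with probability at least $1-e^{-D/M}$. At least $\min\{D,M\}-e_1$ arms of $O$ are not above $v$. Hence
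$$\mathbb E[g\mid U,O]\ge\min\{D,M\}(1-e^{-D/M})-e_1. \tag{10}$$

Condition on the start of the sweep, where the deficit is $D_0\le m$. If $D_0\ge1$, some step has $D_0/2<M\le D_0$. At that step, for every value of $D$,
$$D-\min\{D,M\}(1-e^{-D/M})\le\tfrac56D_0+(D-D_0)_+ . \tag{11}$$
This is clear if $D<D_0/2$. Otherwise, the subtracted term is at least $\frac12D_0(1-e^{-1/2})>D_0/6$.

By (9), $(D-D_0)_+$ is at most the sum of $e_2$ over the earlier steps, and each later step adds at most its own $e_2$. Combining (9)–(11),
$$\mathbb E D_{\rm end}\le\tfrac56D_0+\sum_{\text{steps}}\mathbb E(e_1+e_2).$$
This also holds when $D_0=0$, by (9). Integrating over $v$ and applying (8) finishes the proof. $\square$

**Proof of Theorem 2.** The event $E^c$ contributes at most $1$ to $R(n)$. By Theorem 1, it remains to bound the regret of Algorithm 2 on a narrow pair. Since $\rho_0\le h/16$ and $\frac56\sqrt{1.1}<1$, Lemma 3 gives
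$$\rho_j=O\big(h(5/6)^j+\eta_j\big).$$

Line 1 of a step costs $hT$ times the one-round regret of the current set. Line 3 costs, in expectation, $hT$ times that of the next set, because the next set comes from a uniform block.

Sweep $j$ has at most $7h\cdot1.1^j+2h(1+\log_2h)$ rounds. By (2) and Lemma 3, its average expected regret per round is at most $\min\{1,\frac{3s}h(\rho_j+\eta_j)\}$. Its expected regret is therefore
$$O\Big(sh\,(11/12)^j+s\sqrt{hk\cdot1.1^j}+h\log h\Big).$$
The same bound covers a sweep cut short by the horizon, since regrets are nonnegative.

A complete sweep $j$ has at least $\sqrt2\,h\cdot1.1^j$ rounds. So every sweep that begins satisfies $h\cdot1.1^j\le n$. Summing over these sweeps gives $O(sh+s\sqrt{nk}+h\log^2n)$. The claim follows because $h\le k\le n$. $\square$

### A.3 Related Proofs for Theorem 3

**Proof of Lemma 4.** Let $\varepsilon=\Delta/s\le1/16$, and let $B$ list the other $h-1$ levels. By (3) and (4), any interval of length $\Delta$ inside $[v-\Delta,\infty)$ has $F$-mass at most $2\varepsilon Q(v)$. We will also use, for $h\ge3$,
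$$\int_0^1(u+2/h)^2e^{-(h-3)u/2}\,du=O(h^{-3}). \tag{12}$$
We split $H^2$ according to the winner. Adding reward noise cannot increase the Hellinger distance between two finite measures.

*An arm of $B$ wins.* The noiseless law of the winner and its utility $v$ is $F(v-z)$ times the corresponding law for $B$ alone. Now $Z_B$ is at least the maximum of $h-1$ tastes, and $Q^2/F$ is nonincreasing. By (12), the contribution is at most
$$\mathbb E\frac{(F(Z_B)-F(Z_B-\Delta))^2}{F(Z_B)}\le4\varepsilon^2(h-1)\int_0^1(u+2/h)^2(1-u)^{h-3}du=O(\varepsilon^2/h^2).$$

*The extra arm wins.* Its utility has sub-probability density $f(v-z)\Gamma(v)$, where $\Gamma(v)=\prod_jF(v-B_j)$. For $z=\Delta$, this is the translate by $\Delta$ of $\nu(v)=f(v)\Gamma(v+\Delta)$. The mass of $\nu$ is $\varphi_B(\Delta)\le1.2/h$, by Lemma 2(a) with $C=\emptyset$ and $y=0$.

After adding the noise, joint convexity bounds the squared distance between $\nu$ and its translate by
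$$\frac{1.2}h\,H^2\big(\mathcal N(0,1),\mathcal N(\Delta,1)\big)\le\frac{0.3\Delta^2}h .$$
By the triangle inequality, it remains to prove
$$\int f(v)\big(\sqrt{\Gamma(v+\Delta)}-\sqrt{\Gamma(v)}\big)^2dv=O(\varepsilon^2/h). \tag{13}$$

Where $F(v)\le\varepsilon$, we have $F(v+\Delta)\le3\varepsilon$. This region contributes at most $\varepsilon(3\varepsilon)^{h-1}=O(\varepsilon^2/h)$.

Elsewhere $F(v+\Delta)\le3F(v)$, and every factor of $\Gamma(v+\Delta)$ lies in $[F(v),F(v+\Delta)]$. Changing one factor at a time gives
$$\Gamma(v+\Delta)-\Gamma(v)\le6h\varepsilon\,Q(v)\,\frac{\Gamma(v+\Delta)}{F(v+\Delta)} .$$
The squared difference in (13) is thus at most $36h^2\varepsilon^2Q(v)^2F(v+\Delta)^{h-3}$. Substitute $u=\bar F(v)$ and note that
$$F(v+\Delta)\le1-u+2\varepsilon(u+2/h)\le e^{1/h-u/2}.$$
Then (12) proves (13). $\square$

**Proof of Theorem 3.** Let $\Delta=c_0\bar s\sqrt{k/n}$, where $c_0\le1/16$ is a universal constant with $2K_1c_0^2\le1/36$. For a set $I$, let $\mathbb P_I$ denote the instance with level $\Delta$ on $I$ and $0$ elsewhere. Let $N_i$ count the rounds in which arm $i$ is offered, and put $t_0=2nh/k\le n/2$.

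Fix $I$ with $|I|=h-1$. Since $\sum_iN_i=nh$, Markov's inequality shows that the average of $\mathbb P_I(N_i>t_0)$ over $i\notin I$ is at most $k/(2(k-h))\le2/3$.

Now fix $i\notin I$. Stop the interaction when the policy chooses to offer $i$ for the $(\lfloor t_0\rfloor+1)$-th time, before the outcome is revealed. The stopped history determines whether $N_i\le t_0$.

Under $\mathbb P_I$ and $\mathbb P_{I\cup\{i\}}$, rounds without $i$ have the same conditional law. By Lemma 4, each round with $i$ has Hellinger affinity $\int\sqrt{dP\,dP'}\ge1-\gamma/2$, where $\gamma=K_1\Delta^2/(h\bar s^2)$. Backward induction over the rounds shows that the stopped histories have affinity at least $(1-\gamma/2)^{\lfloor t_0\rfloor}$. Their total variation distance is therefore at most $\sqrt{t_0\gamma}\le1/6$.

It follows that the average of $\mathbb P_{I\cup\{i\}}(N_i\le n/2)$ over $i\notin I$ is at least $1/6$. When $I$ is uniform too, $I\cup\{i\}$ is a uniform $h$-set and $i$ is a uniform member of it. Hence some $h$-set $I^*$ satisfies
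$$\sum_{i\in I^*}\mathbb E_{I^*}[n-N_i]\ge\frac{hn}{12}.$$

Finally, $\kappa_\emptyset=1/h$. By (1) and Lemma 2(a) with $C=\emptyset$, each arm of $I^*$ missing from an offered set costs at least $\Delta/(5h)$. Thus
$$R(n)\ge\frac{\Delta n}{60}=\frac{c_0}{60}\,\bar s\sqrt{nk}. \qquad\square$$
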